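# Blind Separation of Correlated Non-negative Sources up to a Short List: The Critical Correlation Is $N^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-correlated component analysis seeks to separate non-negative image patterns whose correlations are small but not zero. We ask how much the mixtures reveal when $N$ linearly independent non-negative sources are known only to have pairwise correlations at most $2N^{-\alpha}$. Since the sources need not be unique, the goal is a list of candidates that contains most of them to a fixed accuracy. For every $\alpha>1/2$, large $N$ and a sufficiently small constant noise level, we compute such a list in polynomial time. Its size is $O(N^{\lambda(\alpha)})$ for an explicit exponent $\lambda(\alpha)$. This size is optimal up to a constant factor at $\alpha=2/3,\,4/7,\,6/11,\dots$, and the exponent is always within $1/2$ of optimal. For $0<\alpha\le 1/2$, the required size jumps to $\exp(\Theta(N^{1-\alpha}\log N))$. The lower bounds hold for infinitely many $N$. For $\alpha>1/2$, a constant number of pixels sampled from the energy distribution of a typical source also suffice to extract it approximately.

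## 1 Introduction

A pixel of a multichannel biomedical image usually records several biomarkers at once, and the spatial patterns of these biomarkers are seldom independent. Wang, Wang, Chan and Chi [1] therefore proposed non-negative least-correlated component analysis (nLCA), in which small correlation takes the place of independence. They solved the two-source, noise-free problem in closed form and left more sources and noise open. Their recovery guarantee requires a pure pixel for each source. This leaves the question of what small correlation itself provides.

Existing guarantees rest on other information. They use independence [2], pure pixels [3, 4], pixels that fill faces of the source cone or are sufficiently scattered in it [5, 6], or random coefficient values [7, 8]. Li and Liang [9] allow strong correlations but need an initial estimate of the mixing matrix. Charikar and Hu [10] approximate factorizations with exactly orthogonal factors, and they raise the question of relaxing orthogonality to a bound on angles.

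Here the pairwise correlations are the only restriction on how the sources overlap. Amplitudes and higher-order dependence are arbitrary, and every pixel may contain many sources. The same data can then have entirely different explanations. We show that a polynomial-size list covers most sources of every explanation when the correlations are polynomially smaller than $N^{-1/2}$, and that this fails at $N^{-1/2}$. The main new tool is the negative part of the projector onto the signal subspace. It bounds the interference at each pixel, and it can be computed from the mixtures.

Several ideas are borrowed. Returning a list when a clustering is ambiguous was proposed by Balcan, Blum and Vempala [11]. Intersecting the neighborhoods of a few samples is used in community detection [12] and dictionary learning [7]. The exponents $t/(2t-1)$ below correspond to the sparsity limits that Arora, Ge and Moitra [7] obtain under higher-order moment and randomness assumptions. The upper bound for $\alpha\le1/2$ uses Maurey's sampling argument [13], and the lower bounds use classical finite geometries [14, 15].

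Section 2 gives the model, the main theorem and two methods. Section 3 gives the extremal examples and discusses what remains open. The proofs are in Section 4.

## 2 List Separation of Non-negative Sources

Consider the mixing system

$$\mathbf X=\mathbf A\mathbf S+\mathbf Z. \tag{1}$$

The rows of $\mathbf S$ are the source images $\boldsymbol s_1,\dots,\boldsymbol s_N\in\mathbb R^L$, the rows of $\mathbf X$ are the observed channels, and $\mathbf Z$ is noise. We scale the sources to unit Euclidean norm, so that the correlation coefficient of [1] is $\boldsymbol s_i^T\boldsymbol s_j$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The entrywise positive and negative parts of a matrix are denoted by $\mathbf B_+$ and $\mathbf B_-$, so $\mathbf B=\mathbf B_+-\mathbf B_-$.

### 2.1 Model Assumptions

The numbers $N$, $\rho\ge1/N$ and $\eta\ge0$ are given.

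- $(\mathcal A1)$ The sources are non-negative, linearly independent unit vectors.
- $(\mathcal A2)$ $\mathbf A$ has full column rank. Its entries may have either sign.
- $(\mathcal A3)$ $\boldsymbol s_i^T\boldsymbol s_j\le\rho$ for all $i\ne j$.
- $(\mathcal A4)$ $\|\mathbf Z\|_F^2\le\eta N\sigma_{\min}(\mathbf A)^2$. The noise is otherwise arbitrary.

For example, suppose that each pixel contains $k$ sources with equal amplitudes, and that all pairs occur together equally often. The correlations are then $(k-1)/(N-1)$. Thus correlation $N^{-\alpha}$ allows about $N^{1-\alpha}$ sources in every pixel.

We call $\mathbf S$ *admissible* for $\mathbf X$ if (1) and $(\mathcal A1)$–$(\mathcal A4)$ hold for some $\mathbf A$ and $\mathbf Z$. A set $\mathcal L\subset\mathbb R^L$ is an *$\varepsilon$-list* for $\mathbf X$ if, for every admissible $\mathbf S$, at least $(1-\varepsilon)N$ of its sources lie within distance $\varepsilon$ of $\mathcal L$.

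### 2.2 Theory and Methods

For $1/2<\alpha\le1$, define

$$t(\alpha)=\Big\lfloor\frac{\alpha}{2\alpha-1}\Big\rfloor+1,\qquad \lambda(\alpha)=1+\sum_{j\ge2}\max\{0,\;j-\alpha(2j-1)\}. \tag{2}$$

Equivalently, $\lambda(\alpha)=t(t-1)/2-\alpha t(t-2)$ with $t=t(\alpha)$.

**Theorem 1 (List Size Theorem).** Fix $0<\alpha\le1$ and $0<\varepsilon\le1/4$, and let $\rho=2N^{-\alpha}$. There is $\eta_0(\alpha,\varepsilon)>0$ such that the following hold for $\eta\le\eta_0$.

(a) If $\alpha>1/2$ and $N$ is large, every $\mathbf X$ has an $\varepsilon$-list of size $O(N^{\lambda(\alpha)})$. It can be computed deterministically in polynomial time.

(b) If $\alpha\le1/2$ and $N$ is large, every $\mathbf X$ has an $\varepsilon$-list of size $\exp(O(N^{1-\alpha}\log N))$.

(c) For infinitely many $N$, there is an $\mathbf X$ all of whose $\varepsilon$-lists have size

- $\Omega(N^{\lambda(\alpha)})$, if $\alpha>2/3$ or $\alpha=d/(2d-1)$ with $d$ even;
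- $\Omega(N^{\lambda(\alpha)-1/2})$, for any $\alpha>1/2$;
- $\exp(\Omega(N^{1-\alpha}\log N))$, if $\alpha\le1/2$.

Part (c) remains true if only $\mathbf Z=\mathbf 0$ and positive mixing matrices are admitted. All implied constants depend only on $\alpha$ and $\varepsilon$, and not on the number of pixels.

The proof of Theorem 1 is given in Section 4.5. Part (a) comes from two methods that share the following preprocessing.

Let $\widehat{\mathbf P}$ be the $L\times L$ projector onto the $N$ leading right singular vectors of $\mathbf X$. Let $\mathbf P$ be the nearest point to $\widehat{\mathbf P}$, in Frobenius norm, of the convex set

$$\mathcal C=\{\mathbf B=\mathbf B^T:\ \|\mathbf B\|_{\rm op}\le1,\ \|\mathbf B_-\|_F\le N\rho\}. \tag{3}$$

Without noise, $\mathbf P=\widehat{\mathbf P}$ is simply the projector onto the row space of $\mathbf X$. Put $\mathbf M=\mathbf P_+$, $\mathbf D=\mathbf P_-$ and $\kappa=N\rho^2$. For a parameter $0<\theta\le1/4$, define the background level and the threshold of pixel $n$ by

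$$b[n]=\sqrt{2\rho}\,\|\mathbf D\boldsymbol e_n\|,\qquad \tau[n]=\theta\, b[n]/\kappa, \tag{4}$$

where $\boldsymbol e_n$ is the $n$th coordinate vector.

**Method 1 (A seeded method)**

Given pixels $l_1,\dots,l_j$ with $j\ge2$, compute

$$g_j[n]=\frac{\big(M(l_1,n)\cdots M(l_j,n)\big)^{1/j}}{\big(M(l_1,l_2)\cdots M(l_{j-1},l_j)M(l_j,l_1)\big)^{1/(2j)}},\qquad u_j[n]=g_j[n]\,\mathbb 1\{g_j[n]>\tau[n]\}. \tag{5}$$

Set $\boldsymbol u_j=\mathbf 0$ if the denominator vanishes. Return $\boldsymbol y(l_1,\dots,l_j)=\boldsymbol u_j/\|\boldsymbol u_j\|$, or $\boldsymbol e_1$ if $\boldsymbol u_j=\mathbf 0$.

A *seed* of source $i$ is a random pixel $l$ drawn with probability $s_i[l]^2$. For a source that is constant on its support, this is a uniformly chosen pixel of the support. For an integer $t\ge2$, put

$$J_j=\rho^{-1}\big(4\kappa/\theta^2\big)^j,\qquad \Delta=\theta+\frac{t^2\sqrt{\kappa+\eta}}{\theta}+J_t. \tag{6}$$

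**Theorem 2.** Assume $(\mathcal A1)$–$(\mathcal A4)$ and $\kappa+\eta\le1$. Let $\boldsymbol y_i$ be the output of Method 1 on $t$ independent seeds of source $i$. Then, for an absolute constant $C$,

$$\frac1N\sum_{i=1}^N\mathbb E\|\boldsymbol y_i-\boldsymbol s_i\|^2\le C\Delta .$$

The proof of Theorem 2 is given in Section 4.2. Suppose that $t$ is fixed, $\rho=o(N^{-t/(2t-1)})$ and $\eta\to0$. Letting $\theta\to0$ slowly then makes the error vanish.

The second method needs no seeds. It uses each partial estimate $\boldsymbol u_j$ to predict where the next seed would fall.

**Method 2 (A blind method)**

Set $\Lambda=100N\prod_{j=2}^{t-1}\big(2(10+J_j)/\theta\big)$.

1. For every tuple $\boldsymbol l=(l_1,\dots,l_t)$ of pixels, compute $\boldsymbol y(\boldsymbol l)$ and the weight
$$\pi(\boldsymbol l)=\frac{M(l_1,l_2)^2}{\|\mathbf M\|_F^2}\prod_{j=2}^{t-1}\frac{u_j[l_{j+1}]^2}{\|\boldsymbol u_j\|^2}. \tag{7}$$
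Here $\boldsymbol u_j$ is formed from $l_1,\dots,l_j$, and $0/0=0$.
2. Call $\boldsymbol y(\boldsymbol l)$ *heavy* if the tuples $\boldsymbol l'$ with $\|\boldsymbol y(\boldsymbol l')-\boldsymbol y(\boldsymbol l)\|\le2\varepsilon/5$ have total weight at least $1/\Lambda$.
3. Return a maximal set of heavy vectors whose mutual distances exceed $4\varepsilon/5$.

**Theorem 3.** There is an absolute constant $c>0$ such that, if $0<\varepsilon\le1/4$ and $t\Delta\le c\varepsilon^3$, Method 2 returns an $\varepsilon$-list of size at most $\Lambda$.

The proof of Theorem 3 is given in Section 4.3. Two remarks complete this section.

**Remark 1.** Running times count real arithmetic operations, including roots and singular value decompositions. Method 2 takes $L^{O(t)}$ operations after preprocessing. The projection onto (3) need not be exact. Any point of $\mathcal C$ within Frobenius distance $0.1$ of it satisfies the estimates of Section 4.1, and the ellipsoid method [16] finds such a point in polynomial time.

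**Remark 2.** A short list cannot be required to contain every source. Take $h$ disjoint $m\times m$ grids of pixels and $h+1$ extra pixels. Use the rows and columns of the grids as sources, adding a tiny multiple of the $a$th extra pixel to one row of the $a$th grid. Let the last source be any positive unit vector on the extra pixels. Then $N=2mh+1$, the correlations are at most $\rho=1/m$, and the row space does not depend on the choice of the last source. Covering all choices to accuracy $1/4$ takes $\exp(\Omega(h))$ vectors, where $h\approx N\rho/2$.

## 3 Examples and Discussion

Two families of noise-free examples show how close these results are to optimal. In the first, the sources are translates of subspaces lying on a quadric over a finite field. In the second, the sources span all of $\mathbb R^L$, so the signal subspace carries no information.

**Theorem 4.** Let $0<\varepsilon\le1/4$, and admit only $\mathbf Z=\mathbf 0$ and positive mixing matrices.

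(a) Let $q\ge2$ be a power of $2$ and let $d\ge2$ be even. Put $N=q^{2d-1}+q^d-q^{d-1}$ and $\rho=q^{-d}$. There is an $\mathbf X$ all of whose $\varepsilon$-lists have size at least $q^{d(d+1)/2}$. Moreover, every rule that estimates a source from $\mathbf X$ and $d$ independent seeds of that source has average mean squared error at least $1/10$ for some admissible $\mathbf S$.

(b) Let $0<\alpha\le1/2$ and $\rho=2N^{-\alpha}$. For infinitely many $N$, there is an $\mathbf X$ all of whose $\varepsilon$-lists have size $\exp(\Omega(N^{1-\alpha}\log N))$.

The proof of Theorem 4 is given in Section 4.4. Table 1 compares the bounds for small fixed $\varepsilon$.

**Table 1.** Seeds per source and list sizes at correlation $2N^{-\alpha}$

| $\alpha$ | Seeds sufficient | Seeds necessary | List size, upper bound | List size, lower bound |
|---|---|---|---|---|
| $2/3$ | 3 | 3 | $O(N)$ | $\Omega(N)$ |
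| $3/5$ | 4 | 3 | $O(N^{6/5})$ | $\Omega(N)$ |
| $4/7$ | 5 | 5 | $O(N^{10/7})$ | $\Omega(N^{10/7})$ |
| $6/11$ | 7 | 7 | $O(N^{21/11})$ | $\Omega(N^{21/11})$ |
| $1/2$ | – | – | $e^{O(\sqrt N\log N)}$ | $e^{\Omega(\sqrt N\log N)}$ |

For every even $t$, Theorems 2 and 4 show that $N^{-t/(2t-1)}$ is the exact order of correlation at which $t$ seeds cease to determine a source. The list exponent diverges like $1/(16(\alpha-1/2))$ as $\alpha$ decreases to $1/2$, in both the upper and the lower bound.

A small constant in front of $N^{-1/2}$ does not restore polynomial lists. Fixing $q$ and letting $d$ grow in Theorem 4(a) gives $N\rho^2\le2/q$ and forces size $N^{\Omega(\log N)}$.

The exact list exponent between the points $d/(2d-1)$, $d$ even, remains open. So does the problem of efficiently selecting from the list $N$ candidates that form one complete separation. The constants here are not optimized, and the methods have not been tested on images.

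## 4 Appendix

### 4.1 Preliminary Estimates

Fix an admissible $\mathbf S$ and assume $\xi=\kappa+\eta\le1$. Write $\operatorname{av}_i$ for the average over the $N$ sources. Let $\mathbf K=\mathbf S^T\mathbf S$, and let $\mathbf P_0$ be the projector onto the row space of $\mathbf S$.

The nonzero eigenvalues of $\mathbf K$ are those of $\mathbf S\mathbf S^T$, so

$$\|\mathbf K-\mathbf P_0\|_F^2=\|\mathbf K\|_F^2-N=\sum_{i\ne j}(\boldsymbol s_i^T\boldsymbol s_j)^2\le N^2\rho^2=\kappa N. \tag{8}$$

Since $\mathbf K$ is entrywise non-negative, (8) gives $\mathbf P_0\in\mathcal C$. Since $\rho\ge1/N$, we also have

$$\Big\|\sum_i\boldsymbol s_i\Big\|^2\le2N^2\rho,\qquad \|\boldsymbol b\|^2=2\rho\|\mathbf D\|_F^2\le2\kappa^2/\rho. \tag{9}$$

By the Eckart–Young theorem, $\|\mathbf X(\mathbf I-\widehat{\mathbf P})\|_F\le\|\mathbf Z\|_F$. Hence $\|\mathbf A\mathbf S(\mathbf I-\widehat{\mathbf P})\|_F\le2\|\mathbf Z\|_F$, and

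$$\|\mathbf S(\mathbf I-\widehat{\mathbf P})\|_F^2\le4\eta N. \tag{10}$$

Expanding the square gives

$$\|\mathbf K-\widehat{\mathbf P}\|_F^2=\|\mathbf K\|_F^2-N+2\|\mathbf S(\mathbf I-\widehat{\mathbf P})\|_F^2\le8\xi N.$$

Projection onto $\mathcal C$ does not increase the distance to $\mathbf P_0$. Therefore $\|\mathbf P-\mathbf P_0\|_F\le(\sqrt8+1)\sqrt{\xi N}$. This is at most $4\sqrt{\xi N}$ even after adding the tolerance of Remark 1, because $\xi N\ge1$. Since $|\mathbf M-\mathbf K|\le|\mathbf P-\mathbf K|$ entrywise,

$$\|\mathbf M-\mathbf K\|_F\le5\sqrt{\xi N},\qquad \|\mathbf M\|_F\le\|\mathbf P\|_F\le5\sqrt N. \tag{11}$$

For pixels in the support of $\boldsymbol s_i$, put $r_i(l,m)=M(l,m)/(s_i[l]s_i[m])$. For independent seeds $l,m$ of source $i$, define

$$\varphi_i=\mathbb E|r_i(l,m)-1|,\qquad \psi_i=\Pr\{s_i[l]\le2\tau[l]\}.$$

**Lemma 1.** $\operatorname{av}_i\varphi_i\le9\sqrt\xi$ and $\operatorname{av}_i\psi_i\le4\theta$.

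*Proof.* We have $\varphi_i=\sum_{l,m}s_i[l]s_i[m]\,|M(l,m)-s_i[l]s_i[m]|$. Insert $K(l,m)$, which is at least $s_i[l]s_i[m]$, and sum over $i$. By (8) and (11),

$$\sum_i\varphi_i\le\|\mathbf K\|_F\|\mathbf M-\mathbf K\|_F+\|\mathbf K\|_F^2-N\le(5\sqrt{2\xi}+\kappa)N\le9\sqrt\xi N.$$

By (4) and (9),

$$\sum_i\psi_i\le2\sum_i\boldsymbol\tau^T\boldsymbol s_i\le\frac{2\theta}{\kappa}\sqrt{2\kappa^2/\rho}\,\sqrt{2N^2\rho}=4\theta N.\qquad\square$$

The next lemma shows that the single observable vector $\boldsymbol b$ bounds the interference for all sources, apart from a remainder of small average energy.

**Lemma 2.** There are non-negative vectors $\boldsymbol w_i$ such that $\mathbf M\boldsymbol s_i\le\boldsymbol w_i+\boldsymbol b$ entrywise and $\operatorname{av}_i\|\boldsymbol w_i\|^2\le(1+\sqrt{2\kappa})^2$.

*Proof.* Put $h_i[n]=(\mathbf D\boldsymbol s_i)[n]$ if this number exceeds $b[n]$, and $h_i[n]=0$ otherwise. Fix $n$ and let $I=\{i:h_i[n]>0\}$. By $(\mathcal A3)$, the Gram matrix of the sources in $I$ has operator norm at most $1+\rho|I|$. Hence

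$$\sum_ih_i[n]^2\le(1+\rho|I|)\|\mathbf D\boldsymbol e_n\|^2=\|\mathbf D\boldsymbol e_n\|^2+\tfrac12|I|\,b[n]^2\le\|\mathbf D\boldsymbol e_n\|^2+\tfrac12\sum_ih_i[n]^2.$$

Rearranging and summing over $n$ gives $\sum_i\|\boldsymbol h_i\|^2\le2\|\mathbf D\|_F^2\le2\kappa N$. Take $\boldsymbol w_i=|\mathbf P\boldsymbol s_i|+\boldsymbol h_i$. Both claims follow from $\mathbf M=\mathbf P+\mathbf D$ and $\|\mathbf P\boldsymbol s_i\|\le1$. $\square$

For $j\ge2$ independent seeds $l_1,\dots,l_j$ of source $i$, define

$$G_j[n]=\prod_{a=1}^j\Big(\frac{M(l_a,n)}{s_i[l_a]}\Big)^{1/j},\qquad V_j=\sum_nG_j[n]^2\,\mathbb 1\{G_j[n]>\tau[n]/2\}.$$

**Lemma 3.** $\operatorname{av}_i\mathbb EV_j\le(1+\theta)^2(1+\sqrt{2\kappa})^2+J_j\le10+J_j$.

*Proof.* Put $\mu[n]=(\mathbf M\boldsymbol s_i)[n]$. Independence of the seeds gives $\mathbb E\,G_j[n]^j=\mu[n]^j$.

If $b[n]\le\theta w_i[n]$, then Jensen's inequality and Lemma 2 give

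$$\mathbb E\,G_j[n]^2\le\mu[n]^2\le(1+\theta)^2w_i[n]^2.$$

Otherwise $b[n]>0$ and $\mu[n]\le2b[n]/\theta$. The expected contribution of pixel $n$ to $V_j$ is then at most

$$\mu[n]^j\big(2/\tau[n]\big)^{j-2}\le(4/\theta^2)^{j-1}\kappa^{j-2}\,b[n]^2.$$

By (9), these contributions sum to at most $J_j$. Now average over $i$ and apply Lemma 2. $\square$

Call a tuple of pixels in the support of $\boldsymbol s_i$ *regular* if $|r_i(l_a,l_{a'})-1|\le\theta$ for all $a<a'$. By Markov's inequality, a tuple of at most $t+1$ independent seeds is irregular with probability at most $t^2\varphi_i/\theta$.

**Lemma 4.** If $(l_1,\dots,l_j)$ is regular, then some positive multiple $\boldsymbol v_j$ of $\boldsymbol u_j$ has the following properties.

(i) $\|\boldsymbol v_j\|^2\le V_j$.

(ii) $v_j[n]\ge(1-\theta)s_i[n]$ whenever $(l_1,\dots,l_j,n)$ is regular and $s_i[n]>2\tau[n]$.

*Proof.* By (5), $G_j[n]=Rg_j[n]$, where

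$$R=\big(r_i(l_1,l_2)\cdots r_i(l_j,l_1)\big)^{1/(2j)}\in\big[\sqrt{1-\theta},\sqrt{1+\theta}\big].$$

Take $\boldsymbol v_j=R\boldsymbol u_j$. If $g_j[n]>\tau[n]$, then $G_j[n]>\tau[n]/2$, which proves (i). In the situation of (ii), $G_j[n]\ge(1-\theta)s_i[n]$. Hence $g_j[n]\ge s_i[n]/2>\tau[n]$, so $v_j[n]=G_j[n]$. $\square$

### 4.2 Proof of Theorem 2

Fix $i$, and let $F$ be the event that its $t$ seeds form a regular tuple. Regard the summation index $n$ in $\boldsymbol v_t^T\boldsymbol s_i$ as one more independent seed. Lemma 4(ii) then gives

$$\mathbb E\big[\mathbb 1_F\,\boldsymbol v_t^T\boldsymbol s_i\big]\ge(1-\theta)\Pr\{(l_1,\dots,l_t,n)\text{ is regular},\ s_i[n]>2\tau[n]\}\ge1-\theta-\frac{t^2\varphi_i}{\theta}-\psi_i .$$

Together with Lemma 4(i), this yields

$$\mathbb E\big[\mathbb 1_F\|\boldsymbol v_t-\boldsymbol s_i\|^2\big]\le\mathbb EV_t-1+2\theta+\frac{2t^2\varphi_i}{\theta}+2\psi_i .$$

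On $F$, normalization gives $\|\boldsymbol y_i-\boldsymbol s_i\|\le2\|\boldsymbol v_t-\boldsymbol s_i\|$, and this also holds if $\boldsymbol v_t=\mathbf 0$. Outside $F$, we use $\|\boldsymbol y_i-\boldsymbol s_i\|^2\le2$. Thus

$$\mathbb E\|\boldsymbol y_i-\boldsymbol s_i\|^2\le4(\mathbb EV_t-1)+8\theta+\frac{10t^2\varphi_i}{\theta}+8\psi_i .$$

By Lemmas 1 and 3, the average of the right side is $O(\theta+\sqrt\kappa+J_t+t^2\sqrt\xi/\theta)=O(\Delta)$. $\square$

### 4.3 Proof of Theorem 3

Summing (7) over $l_t,l_{t-1},\dots,l_1$ in turn shows that the total weight is at most $1$. The balls of radius $2\varepsilon/5$ around the returned vectors are disjoint, and each has weight at least $1/\Lambda$. So at most $\Lambda$ vectors are returned.

Now fix any admissible $\mathbf S$. For small $c$, the hypothesis implies $\xi\le1$. Call a $t$-tuple *good for source $i$* if:

- it is regular;
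- $s_i[l_a]>2\tau[l_a]$ for every $a$;
- $V_j\le(10+J_j)/\theta$ for $2\le j\le t-1$;
- $\|\boldsymbol y(\boldsymbol l)-\boldsymbol s_i\|\le\varepsilon/5$.

Apply Markov's inequality with Lemmas 1 and 3 and Theorem 2. Averaged over $i$, the probability that $t$ independent seeds are not good is at most

$$\frac{9t^2\sqrt\xi}{\theta}+4t\theta+t\theta+\frac{25C\Delta}{\varepsilon^2}.$$

This is at most $\varepsilon/2$ if $c$ is small enough. Hence, for at least $(1-\varepsilon)N$ sources, the seeds are good with probability at least $1/2$. Fix such a source.

For a good tuple, Lemma 4, (11) and $(1-\theta)^2\ge1/2$ give

$$\pi(\boldsymbol l)\ge\frac{s_i[l_1]^2s_i[l_2]^2}{50N}\prod_{j=2}^{t-1}\frac{\theta\,s_i[l_{j+1}]^2}{2(10+J_j)}=\frac2\Lambda\prod_{a=1}^ts_i[l_a]^2 .$$

The last product is the probability of drawing $\boldsymbol l$ as seeds. So the good tuples have total weight at least $1/\Lambda$. Their outputs lie within $\varepsilon/5$ of $\boldsymbol s_i$, and each of them is therefore heavy. By maximality, some returned vector lies within $4\varepsilon/5$ of such an output, hence within $\varepsilon$ of $\boldsymbol s_i$. $\square$

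### 4.4 Proof of Theorem 4

*A common observation matrix.* Suppose that $\mathbf S$ satisfies $(\mathcal A1)$ and $(\mathcal A3)$. Let $\Gamma$ be a group of pixel permutations that preserves its row space and fixes a vector $\boldsymbol f=\sum_ic_i\boldsymbol s_i$ with all $c_i>0$. Write $\mathbf S_\gamma$ for the permuted sources. Then $\mathbf S=\mathbf B_\gamma\mathbf S_\gamma$ for some matrix $\mathbf B_\gamma$, and

$$\mathbf X:=(\mathbf 1\boldsymbol c^T+\delta\mathbf I)\mathbf S=(\mathbf 1\boldsymbol c^T+\delta\mathbf B_\gamma)\mathbf S_\gamma\qquad(\gamma\in\Gamma). \tag{12}$$

For small $\delta>0$, all these mixing matrices are positive. They are nonsingular because $\mathbf X$ has rank $N$. So every $\mathbf S_\gamma$ is admissible for the same $\mathbf X$.

*Part (a).* The pixels are the vectors $z=(z',z'')\in\mathbb F_q^d\times\mathbb F_q^d$. Let $Q(z)=z'\cdot z''$, and let $B(z,w)=Q(z+w)-Q(z)-Q(w)$ be the associated nondegenerate bilinear form. Let $\Gamma$ be the group of invertible linear maps preserving $Q$. A *generator* is a $d$-dimensional subspace $U$ on which $Q$ vanishes. It satisfies $U^\perp=U$ with respect to $B$.

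We use the following classical facts.

1. $Q$ has exactly $N$ zeros. There are $\prod_{j=0}^{d-1}(q^j+1)$ generators, and $\Gamma$ permutes them transitively [14].
2. Each $(d-1)$-dimensional subspace of a generator lies in exactly two generators [14].
3. If $q$ and $d$ are even, there are $k=q^{d-1}+1$ generators $U_1,\dots,U_k$ such that each $z\ne0$ with $Q(z)=0$ lies in exactly one of them [15].

As sources, take the normalized indicators of $U_1$ and of all cosets of $U_1,\dots,U_k$ that do not contain $0$. There are $1+k(q^d-1)=N$ of these. Two of the sets meet in at most one point, so the correlations are at most $q^{-d}$.

The span of the sources contains the constant function, and hence the indicators of all cosets of all $U_a$. Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$. The functions constant on the cosets of $U_a$ are spanned by the characters $\chi(B(w,\cdot))$ with $w\in U_a^\perp=U_a$. The row space is therefore

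$$\operatorname{span}\{\chi(B(w,\cdot)):Q(w)=0\}.$$

It has dimension $N$, so the sources are linearly independent. It is also invariant under $\Gamma$.

Let $f(z)=1+\#\{a:z\notin U_a\}$. By fact 3, this function is invariant under $\Gamma$. It is the sum of the indicators of all cosets of $U_1$, plus the indicators of all source sets not containing $0$. So all its coefficients are positive, and (12) applies.

Let $\mathcal G$ be the family of all cosets $z+U$ with $U$ a generator and $z\notin U$. For invertible $T$, the maps $(z',z'')\mapsto(Tz',T^{-T}z'')$ lie in $\Gamma$ and permute the nonzero cosets of $\{z''=0\}$ transitively. By fact 1, $\Gamma$ is therefore transitive on $\mathcal G$, and

$$|\mathcal G|=2(q^d-1)\prod_{j=1}^{d-1}(q^j+1)\ge2q^{d(d+1)/2}.$$

For uniform $\gamma\in\Gamma$, each of the $N-1$ sources other than $U_1$ is mapped to a uniform member of $\mathcal G$.

Distinct members of $\mathcal G$ share at most $q^{d-1}$ points, so their normalized indicators are at distance at least $1$. A vector in an $\varepsilon$-list $\mathcal L$ thus covers at most one member. Averaging over $\gamma$ gives

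$$\tfrac34N\le1+(N-1)\,|\mathcal L|/|\mathcal G|.$$

Hence $|\mathcal L|\ge|\mathcal G|/2\ge q^{d(d+1)/2}$.

For the claim about seeds, draw a uniform member $z+U$ of $\mathcal G$ and $d$ independent uniform points $l_1,\dots,l_d$ in it. Given these seeds, all members of $\mathcal G$ containing them are equally likely.

The differences $l_a-l_1$ lie in a $(d-1)$-dimensional subspace of $U$. By fact 2, they also lie in a second generator $U'$. If $Q(l_1)\ne0$, then $l_1+U'$ is a second member of $\mathcal G$ containing the seeds. This happens with probability $1-1/q$, because $Q(z+u)=Q(z)+B(z,u)$ is a nonconstant affine function of $u\in U$.

A uniform distribution on two or more points with mutual distances at least $1$ has total variance at least $1/4$. So the mean squared error of any rule, averaged over $\gamma$ and the sources, is at least

$$(1-1/N)(1-1/q)/4\ge1/10,$$

since $N\ge10$. Some $\gamma$ attains at least this average.

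*Part (b).* We first find $N$ subsets of $L=N$ pixels, all of one size $k=(1+o(1))N^{1-\alpha}$. Their indicators must be linearly independent, have constant sum, and have correlations at most $2N^{-\alpha}$.

For $\alpha=1/2$, take the lines of a projective plane of order $q$. Here $N=q^2+q+1$, $k=q+1$, and the indicators have Gram matrix $q\mathbf I+\mathbf 1\mathbf 1^T$.

For $\alpha<1/2$, let $N$ be a large prime. Choose $E\subset\mathbb Z_N$ by including each element independently with probability $p=N^{-\alpha}$. For $z\ne0$, the quantity $|E\cap(E+z)|$ counts the edges of an $N$-cycle with both ends in $E$. Split that cycle into two matchings and one edge. Since $Np^2=N^{1-2\alpha}$, Chernoff's inequality and a union bound give an $E$ with

$$|E|=(1+o(1))Np,\qquad |E\cap(E+z)|\le(1+o(1))Np^2\quad\text{for all }z\ne0.$$

Take the $N$ translates of $E$. Their indicators are linearly independent because no nonempty proper subset of the $N$th roots of unity sums to zero when $N$ is prime.

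In both cases the row space is $\mathbb R^N$. Apply (12) with $\Gamma$ the full symmetric group and $\boldsymbol f$ constant. For uniform $\gamma$, each source becomes the normalized indicator of a uniform $k$-subset.

Two $k$-subsets covered by the same list vector share at least $k/2$ points. So one list vector covers at most a fraction $2^k(k/N)^{k/2}$ of all $k$-subsets. Averaging over $\gamma$ gives

$$|\mathcal L|\ge\tfrac34\big(N/(4k)\big)^{k/2}=\exp\big(\Omega(N^{1-\alpha}\log N)\big).\qquad\square$$

### 4.5 Proof of Theorem 1

*Part (a).* Take $t=t(\alpha)$ and $\theta=c\varepsilon^3/(3t)$, with $c$ from Theorem 3. Choose $\eta_0>0$ so that $t^3\sqrt{2\eta_0}/\theta\le c\varepsilon^3/3$. We have $\kappa\to0$ and

$$J_j=O\big(N^{j-\alpha(2j-1)}\big).$$

This exponent is negative for $j=t$ and non-negative for $j<t$. So $t\Delta\le c\varepsilon^3$ for large $N$, and Theorem 3 gives an $\varepsilon$-list of size at most $\Lambda=O(N^{\lambda(\alpha)})$. The running time is polynomial by Remark 1.

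*Part (b).* Put $\omega[l]=\|\widehat{\mathbf P}\boldsymbol e_l\|$, so that $\|\boldsymbol\omega\|^2=N$. For $\omega[l]>0$, let $\boldsymbol z_l=\widehat{\mathbf P}\boldsymbol e_l/\omega[l]$. For a source $\boldsymbol s$, define

$$e=\|\boldsymbol s-\widehat{\mathbf P}\boldsymbol s\|,\qquad s'[l]=\min\{s[l],\omega[l]\},\qquad H=\boldsymbol\omega^T\boldsymbol s'.$$

Since $|(\widehat{\mathbf P}\boldsymbol s)[l]|\le\omega[l]$, we have $\|\boldsymbol s-\boldsymbol s'\|\le e$. Hence $\|\widehat{\mathbf P}\boldsymbol s'-\boldsymbol s\|\le2e$ and $H\ge\|\boldsymbol s'\|^2\ge(1-e)^2$.

Inequalities (9) and (10) did not use $\xi\le1$. They give $\operatorname{av}H\le\sqrt{2N\rho}$ and $\operatorname{av}e^2\le4\eta$. Let $\eta_0$ be a sufficiently small multiple of $\varepsilon^3$. By Markov's inequality, all but $\varepsilon N$ sources satisfy

$$e\le\varepsilon/40,\qquad 1/2\le H\le2\sqrt{2N\rho}/\varepsilon.$$

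For such a source, draw $t=\lceil6400N\rho/\varepsilon^4\rceil$ independent pixels with probabilities $s'[l]\omega[l]/H$. Let $\bar{\boldsymbol z}$ be the mean of their vectors $\boldsymbol z_l$. Then $H\bar{\boldsymbol z}$ has expectation $\widehat{\mathbf P}\boldsymbol s'$ and total variance at most $H^2/t\le\varepsilon^2/800$. With probability at least $1/2$, it lies within $\varepsilon/20$ of its expectation. In that case $\bar{\boldsymbol z}/\|\bar{\boldsymbol z}\|$ lies within $\varepsilon/5$ of $\boldsymbol s$.

Now give each tuple the weight $\prod_a(\omega[l_a]^2/N)$, which depends only on $\mathbf X$. These weights sum to $1$. Since $s'[l]\omega[l]/H\le2\omega[l]^2$, the successful tuples have total weight at least $(2N)^{-t}/2$. Apply Steps 2 and 3 of Method 2 to the nonzero normalized means, with $\Lambda=2(2N)^t$. As in Section 4.3, the result is an $\varepsilon$-list of size at most $\Lambda=\exp(O(N^{1-\alpha}\log N))$.

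*Part (c).* For $\alpha\le1/2$, this is Theorem 4(b). For $\alpha>2/3$, we have $\lambda(\alpha)=1$, and $\mathbf S=\mathbf I$ already requires $3N/4$ list vectors.

For $1/2<\alpha\le2/3$, let $d$ be the largest even integer not exceeding $\alpha/(2\alpha-1)$, and put $\alpha_d=d/(2d-1)$. Then $\alpha_{d+2}<\alpha\le\alpha_d$. By (2),

$$\lambda(\alpha_d)=\frac{d(d+1)}{2(2d-1)}=\frac d4+\frac38+\frac{3}{8(2d-1)}. \tag{13}$$

In Theorem 4(a) we have $N\le2q^{2d-1}$, so $q^{-d}\le2N^{-\alpha_d}\le2N^{-\alpha}$. Its sources are therefore admissible, and every $\varepsilon$-list has size at least

$$q^{d(d+1)/2}\ge(N/2)^{\lambda(\alpha_d)}.$$

Letting $q$ run over the powers of $2$ proves the claim for $\alpha=\alpha_d$. In general, $\lambda$ is non-increasing, and (13) gives $\lambda(\alpha)\le\lambda(\alpha_{d+2})<\lambda(\alpha_d)+1/2$. $\square$
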